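# Sharp Thresholds for On/Off Keying over a Discrete Poisson Channel with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** One bit is sent over a discrete Poisson channel with memory, with dark noise $d$ and peak-power constraint $A$. Ahmadypour and Gohari showed that on/off keying exactly minimizes the error probability when $A$ exceeds a bound that grows with the blocklength. We show how far this bound can be lowered. For fixed positive channel coefficients summing to one, there is a finite threshold $A^*$ above which on/off keying is optimal at every blocklength. Optimality proofs and matching counterexamples locate this threshold at both extremes of the noise level. As $d\to0$, $A^*=\gamma^{-1}\ln\ln(1/d)+o(1)$, where $\gamma$ is an explicit function of the memory length and the mean delay. As $d\to\infty$, $A^*=3\sqrt d+O(1)$ for the memoryless channel, whereas each such channel with memory has $A^*=0$ for all sufficiently large $d$.

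## I. Introduction

The discrete Poisson channel describes receivers that count photons or molecules. It has memory when a particle released in one time slot may be counted in a later one. Even for a one-bit message, the code with the smallest error probability is hard to identify, because that probability is a tail of a weighted sum of Poisson variables.

Ahmadypour and Gohari [1] studied this problem. Under a peak-power constraint, the natural candidate is on/off keying: full power throughout the block for one message, and silence for the other. They proved that it is optimal when the peak power is large enough in terms of the channel and the blocklength [1, Theorem 6]. For any fixed peak power, their sufficient condition fails in long blocks. They also found numerically that some condition is necessary. For $A=1.5$ and $d=0.25$, on/off keying of length four loses to
$$\begin{pmatrix}A&A&A&0\\0&0&0&A\end{pmatrix}.\tag{1}$$
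To our knowledge, these are the best results available on the question.

Code (1) is a *flip code* in the terminology of Chen, Lin and Moser [2]. For two messages, they showed that all flip codes are optimal on the binary symmetric channel and that the repetition code is optimal on the Z-channel. General estimates for binary tests are also related. Chernoff's theorem [3] gives the error exponent, Bahadur and Rao [4] describe the prefactor for i.i.d. sums, including its lattice oscillation, and Zhou and Li [5] give nonasymptotic bounds that match up to constant factors. Exact optimality needs finer estimates, since the competing error probabilities can have a ratio close to one.

Let $A^*$ be the smallest number above which on/off keying is optimal at all blocklengths. For a fixed channel with positive coefficients summing to one, we prove the following.

1. $A^*$ is finite for every $d>0$.
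2. As $d\to0$, $A^*=\gamma^{-1}\ln\ln(1/d)+o(1)$, with $\gamma$ given in (2). Below the threshold, on/off keying can lose by an unbounded factor.
3. Without memory, $A^*=3\sqrt d+O(1)$ as $d\to\infty$. The lower bound comes from code (1), so the numerical exception in [1] is asymptotically extremal among all codes of all lengths.
4. With memory, $A^*=0$ for all sufficiently large $d$.

The construction behind item 2 also shows that the explicit inequality printed in [1, Theorem 6] needs a correction. The qualitative statement of that theorem is unaffected.

Section II sets up the model, Section III states the theorems, and Section IV proves them. The analytic lemmas are in the appendices.

## II. Problem Formulation

**Channel Model:** The channel has dark noise $d>0$ and coefficients $\boldsymbol\pi=(\pi_0,\dots,\pi_{K-1})$. It is memoryless if $K=1$. As in the proof of [1, Theorem 6], all $\pi_k$ are positive. Rescaling the input lets us assume $\sum_k\pi_k=1$. An input $\boldsymbol x$ of length $N$ produces $n=N+K-1$ independent outputs
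$$Y_i\sim\mathsf{Poisson}\big(d+[\boldsymbol x*\boldsymbol\pi](i)\big),\qquad 0\le i<n.$$
We put
$$p=\min_k\pi_k,\qquad \bar k=\sum_k k\pi_k,\qquad \gamma=\min\{1+\bar k,\ K-\bar k\}\ge1.\tag{2}$$

**Transmitter Model:** Two equally likely messages have codewords $\boldsymbol x_1,\boldsymbol x_2\in[0,A]^N$. There is no total-power constraint. Write $\boldsymbol\lambda=\boldsymbol x_1*\boldsymbol\pi$ and $\boldsymbol\mu=\boldsymbol x_2*\boldsymbol\pi$. On/off keying is the pair $(A,\dots,A)$, $(0,\dots,0)$. We use the notation
$$\boldsymbol b=(A,\dots,A)*\boldsymbol\pi,\qquad b(U)=\sum_{i\in U}b_i,\qquad B=NA,\qquad L=\ln\Big(1+\frac Ad\Big).$$
Thus $pA\le b_i\le A$, $\sum_ib_i=B$, and every code satisfies $0\le\lambda_i,\mu_i\le b_i$.

**Receiver Model:** Decoding is by maximum likelihood. If $P$ and $Q$ are the output laws under the two messages, twice the error probability equals
$$I=I(\boldsymbol\lambda,\boldsymbol\mu)=\sum_{\boldsymbol y}\min\{P(\boldsymbol y),Q(\boldsymbol y)\}.$$
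Its value for on/off keying is $I_0$. A code is *optimal* if it minimizes $I$ for the given $N$ and $A$. With $\sup\emptyset=0$, define
$$A^*(\boldsymbol\pi,d)=\sup\{A>0:\text{ on/off keying is not optimal for some }N\}.$$

## III. Main Results

### A. A condition that does not involve the blocklength

**Theorem 1.** *For each $\boldsymbol\pi$ and $\epsilon>0$ there is $L_0=L_0(\boldsymbol\pi,\epsilon)$ such that on/off keying is optimal for every $N$ whenever*
$$L\ge L_0\qquad\text{and}\qquad\gamma A\ge\ln L+\epsilon.$$
*In particular, $A^*(\boldsymbol\pi,d)<\infty$ for every $d>0$.*

### B. Weak dark noise

The second condition of Theorem 1 cannot be relaxed to $\gamma A\ge\ln L-\epsilon$.

**Theorem 2.** *For each fixed $\boldsymbol\pi$,*
$$A^*(\boldsymbol\pi,d)=\frac1\gamma\ln\ln\frac1d+o(1)\qquad(d\to0).$$
*Moreover, the supremum over $A$ and $N$ of the ratio of $I_0$ to the optimal value of $I$ tends to infinity as $d\to0$.*

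**Example 3.** Take $K=1$, $N=10$, $A=3$ and $d=3/(e^{30}-1)$, so that $L=NA=30$. By (8) below, the code $(0,A,\dots,A)$, $(A,0,\dots,0)$ has
$$I\le10d\Big(\frac1{10}+\frac{e^3}{30}+e^{-3}\Big)<8.2\,d,$$
while $I_0\ge10de^{-10d}>9.9\,d$.

**Remark 4.** Put $a=NA/n$ and $L'=\ln(1+a/d)$. After taking logarithms, the explicit condition in [1, Theorem 6] reads
$$pA\ge\ln2+\frac n{L'}\ln\frac{e(a+d)L'}a.$$
In Example 3 the two sides are $3$ and about $2.16$, so this condition is not sufficient. The cause is the exponent $n/L'$ taken from [1, Lemma 16], where [1, Lemma 15] gives $NA/L'$. With that correction the condition forces $L'\ge N$, and hence $A\ge d(e^N-1)$. Theorem 1 removes this exponential dependence on $N$.

### C. Strong dark noise

Here the answer depends on whether the channel has memory.

**Theorem 5.** *If $K=1$, then*
$$A^*(\boldsymbol\pi,d)=3\sqrt d+O(1)\qquad(d\to\infty).$$
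*For every sufficiently large $d$, code (1) beats on/off keying at some $A=3\sqrt d+O(1)$.*

**Theorem 6.** *If $K\ge2$, there is $d_0(\boldsymbol\pi)$ such that on/off keying is optimal for all $A>0$ and all $N$ whenever $d\ge d_0(\boldsymbol\pi)$.*

The difference has a simple origin. When $L$ is small, the discreteness of the counts is worth at most $O(L^2)$ in the error exponent. Without memory, flipping one input costs an amount of order $dL^4$. With memory, adjacent opposite inputs partly cancel, which costs an amount of order $dL^2$.

## IV. Proofs

### A. Reduction to crossing codes

**Lemma 7** ([1, Lemma 11]). *Suppose that for each $i$, either $\lambda_i'\ge\lambda_i\ge\mu_i\ge\mu_i'\ge0$ or $0\le\lambda_i'\le\lambda_i\le\mu_i\le\mu_i'$. Then $I(\boldsymbol\lambda',\boldsymbol\mu')\le I(\boldsymbol\lambda,\boldsymbol\mu)$.*

Indeed, the optimal rule for $(\boldsymbol\lambda,\boldsymbol\mu)$ is monotone in each count. Neither of its error probabilities increases when the means move in this way.

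Call a code *crossing* if $\boldsymbol\lambda-\boldsymbol\mu$ has both a positive and a negative entry. By Lemma 7, only crossing codes can beat on/off keying.

Subtracting the coordinatewise minimum of $\boldsymbol x_1$ and $\boldsymbol x_2$ from both codewords preserves $\boldsymbol\lambda-\boldsymbol\mu$. It does not increase $I$, since the receiver can add independent Poisson counts itself. We may therefore assume that the codewords of a crossing code have disjoint, nonempty supports.

The constant $\gamma$ enters through the inequality
$$b(\{j,\dots,j+K-1\})\ge\gamma A\qquad(N\ge2K,\ 0\le j<N).\tag{3}$$
To see this, note that $b_i=A$ for $K-1\le i\le N-1$. The increment $b_{j+K}-b_j$ is therefore nonnegative for $j<N-K$ and nonpositive afterwards. So the minimum occurs at $j=0$ or $j=N-1$, where the sums are $(K-\bar k)A$ and $(1+\bar k)A$, respectively.

### B. Proof of Theorem 1

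All asymptotic notation in this proof refers to $L\to\infty$. It is uniform in $N$, in the code, and in $A,d$ subject to $\gamma A\ge\ln L+\epsilon$. With $L_i=\ln(1+b_i/d)$, we have
$$A\to\infty,\qquad L-\ln\frac1p\le L_i\le L,\qquad nd\le\frac{KB}{e^L-1}.\tag{4}$$

For a set $R$ of outputs, let $W_R=\sum_{i\in R}L_iY_i$, with independent $Y_i\sim\mathsf{Poisson}(b_i+d)$. Define
$$g(x)=\min\{1,e^x\},\qquad f_R(x)=\mathbb E\,g(x-W_R),\qquad F_R(x)=\mathbb P(W_R\le x).$$
These functions are nondecreasing, and $F_R\le f_R$. When $R$ contains all outputs, $f_R(B)=I_0$. Lemma 8 in Appendix A controls the growth of $f_R$.

Take a crossing code with disjoint supports, and let $T=\{i:\mu_i>\lambda_i\}$. After exchanging the codewords if necessary, $pA\le b(T)\le B/2$.

Let $U\supseteq T$ have complement $R$. Replacing $(\lambda_i,\mu_i)$ by $(b_i,0)$ on $R$ and using Lemma 7 gives
$$I\ge\mathbb E\,f_R\big(B-b(U)-Z_U\big),\qquad Z_U=\sum_{i\in U}\Big(Y_i\ln\frac{\lambda_i+d}{\mu_i+d}-\lambda_i+\mu_i\Big),\tag{5}$$
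where $Y_i\sim\mathsf{Poisson}(\lambda_i+d)$ for $i\in U$. We show that $I>I_0$ for large $L$ in each of five cases.

*Case 1: $b(T)>B/4$.* Use Lemma 7 to pass to $(0,b_i)$ on $T$ and $(b_i,0)$ elsewhere. Both total signal intensities are now at most $3B/4$, so the all-zero output gives $I\ge e^{-3B/4-nd}$. On the other hand, $g(x)\le e^{x/10}$ gives
$$I_0\le\exp\Big(\frac B{10}-\sum_i(b_i+d)(1-e^{-L_i/10})\Big)\le e^{-(0.9-o(1))B}.$$

*Case 2: $2\ln L\le b(T)\le B/4$.* Take $U=T$ and write $b=b(T)$. Since $Z_T\le b$, (5) gives $I\ge f_R(B-2b)$. Move from $B$ to $B-2b$ in $\lceil4b/L\rceil$ steps of length at most $L/2$. By Lemma 8(a), each step reduces $f_R$ by a factor of at most $3L$. Lemma 8(b) then yields
$$\ln\frac I{I_0}\ge\Big(1-\frac{C_0}L\Big)b-\Big(1+\frac{4b}L\Big)\ln(3L)=(1-o(1))b-\ln(3L)>0.$$

*Case 3: $B\le L/2$.* Each codeword has a zero entry, so the all-zero output gives $I\ge e^{-B+A-nd}$. Decoding on/off keying according to whether any count occurred gives $I_0\le e^{-B}+nd$. By (4), $nd\le e^{-L/2}\le e^{-B}$. Hence $I/I_0\ge e^{A-1}/2>1$.

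In the two remaining cases, $B>L/2$ and $b(T)<2\ln L$. Since $|T|pA\le b(T)$ and $\gamma A\ge\ln L$,
$$A=O(\ln L),\qquad |T|=O(1),\qquad N\ge2K.\tag{6}$$

*Case 4: $x_{2j}\ge1/L$ for some $j$.* Take $U=T\cup\{j,\dots,j+K-1\}$. By (3) and (6), $\gamma A\le b(U)=O(\ln L)$.

The coefficient of $Y_i$ in $Z_U$ is negative on $T$. On $U\setminus T$ we have $\mu_i\ge p/L$, so the coefficient is at most $\ln(AL/p)=O(\ln L)$. Also $\mathbb E\sum_{i\in U}Y_i=O(\ln L)$. By Markov's inequality, $b(U)+Z_U\le\sqrt L$ with probability $1-o(1)$. Thus (5) and Lemma 8 give
$$I\ge(1-o(1))f_R(B-\sqrt L)\ge(1-o(1))\frac{f_R(B)}L\ge(1-o(1))\frac{e^{\gamma A}}L\,I_0.$$
This exceeds $I_0$ because $e^{\gamma A}/L\ge e^\epsilon$.

*Case 5: $x_{2j}<1/L$ for all $j$.* Take $U=T$ and $b=b(T)$. On $T$, both $\lambda_i$ and $\mu_i$ are below $1/L$. The mass function of $\mathsf{Poisson}(d+c)$ is pointwise at least $e^{-c}$ times that of $\mathsf{Poisson}(d)$. Applying Lemma 7 on $R$ therefore gives
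$$I\ge e^{-|T|/L}f_R(B-b).$$
Now $g(x-b)\ge e^{-b}g(x)+(1-e^{-b})\mathbf 1[x\ge b]$, and Lemma 8(a) gives $F_R(B-b)\ge f_R(B)/(2L)$. Consequently,
$$f_R(B-b)\ge e^{-b}f_R(B)\Big(1+\frac{e^b-1}{2L}\Big).$$
By Lemma 8(b),
$$\frac I{I_0}\ge e^{-(|T|+C_0b)/L}\Big(1+\frac{e^b-1}{2L}\Big).\tag{7}$$
Here $e^{(|T|+C_0b)/L}=1+O(b/L)$ and $b\ge pA\to\infty$. So the right side of (7) exceeds one.

Finally, for fixed $d$, both hypotheses of the theorem hold for all large $A$. Thus $A^*$ is finite. $\square$

### C. Proof of Theorem 2

Fix $\epsilon>0$ and regard $L=L(A)$ as a function of $A$.

At $A=(\ln\ln(1/d)+2\epsilon)/\gamma$ we have $\ln L=\ln\ln(1/d)+o(1)$, so Theorem 1 applies when $d$ is small. It also applies at every larger $A$, since $L$ and $\gamma A-\ln L$ are increasing there. This proves the upper bound.

For the lower bound, reverse time if necessary so that $\gamma=K-\bar k$. Suppose that $N\ge K$ and $NA=L$, and consider
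$$\begin{pmatrix}\boldsymbol x_1\\ \boldsymbol x_2\end{pmatrix}=\begin{pmatrix}0&A&\cdots&A\\A&0&\cdots&0\end{pmatrix}.$$
Decide for message 1 exactly when $Y_0=0$ and $Y_i>0$ for some $i\ge K$. Under message 1, the outputs $i\ge K$ carry total signal $(N-\gamma)A$, so the error probability is at most $d+e^{-(N-\gamma)A}$. Under message 2 it is at most $e^{-\pi_0A}(N-1)d$. Moreover, $e^{-NA}=d/(A+d)\le Nd/L$.

For on/off keying, consider an output consisting of a single count in one of the $N-K+1$ slots with $b_i=A$. Because $NA=L$, it has probability $de^{-nd}$ under both messages. We have shown that
$$I\le Nd\Big(\frac1N+\frac{e^{\gamma A}}L+e^{-\pi_0A}\Big),\qquad I_0\ge(N-K+1)\,d\,e^{-nd}.\tag{8}$$

It remains to arrange $NA=L$. Let $A_1=(\ln\ln(1/d)-\epsilon)/\gamma$ and $N=\lfloor L(A_1)/A_1\rfloor$. When $L\ge2$, the derivative of $\ln(L/A)$ with respect to $\ln A$ is at most $-1/2$. Hence $L(A)/A=N$ has a solution with
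$$A_1\le A\le(1+1/N)^2A_1=A_1+o(1).$$
As $d\to0$, we have $N\to\infty$, $A\to\infty$ and $nd\to0$. So (8) gives $I/I_0\le e^{-\epsilon}+o(1)<1$, which proves the lower bound.

The same construction with $A_1=\ln\ln(1/d)/(2\gamma)$ gives $I/I_0\to0$. $\square$

### D. Proof of Theorem 5

Let $L_0=L_0(\boldsymbol\pi,1)$. If $d\ge1$, then $\gamma A\ge e^L-1\ge\ln L+1$, so Theorem 1 covers all $L\ge L_0$. In this proof and the next we may therefore assume $L\le L_0$. We use the Chernoff information $J$ and the function $\omega$ defined in Appendix A.

By Lemma 7 and symmetry, it suffices to compare on/off keying with the flip codes that have $N-t$ columns $(A,0)$ and $t$ columns $(0,A)$, where $1\le t\le N/2$. Denote their values of $I$ and $J$ by $I_t$ and $J_t$. Put
$$\phi(z)=de^{Lz}-d-zA,\qquad \Phi_t(z)=(N-t)\phi(z)+t\phi(1-z),\tag{9}$$
so that $J_t=-\min\Phi_t$.

The function $\phi$ is minimized at $s=\frac12+\omega(L)$, and $\phi''\ge dL^2$ on $[0,1]$. Convexity gives $\Phi_t\ge(N-2t)\phi(s)+2t\phi(\frac12)$. Therefore
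$$J_0-J_t\ge2t\big(\phi(\tfrac12)-\phi(s)\big)\ge t\,dL^2\omega(L)^2\ge c\,t\,dL^4$$
for a constant $c>0$. By Lemma 9, there is a constant $C_2$ such that $I_t>I_0$ whenever $t\,dL^2\ge C_2$.

*Upper bound.* Let $A\ge3\sqrt d$ with $d$ large, so that $dL^2\ge1$. In the cases not yet settled, $t\le C_2$, $L=O(d^{-1/2})$, and $\rho:=AL$ lies in $[1,2C_2]$.

Let $y=A/L$ and $q(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. By Lemma 10, $I_t-I_0$ is a positive multiple of $H+O(L)$, uniformly in $N$, where
$$H=\frac{t(N-t)}{36N}\Big(\rho+\frac{12}N\Big)+q(Ny)-q\big((N-2t)y\big).\tag{10}$$
We claim that $H\ge0$ at $\rho=9$, for every real $y$.

- If $N=2$, then $t=1$ and the subtracted term is zero.
- If $N=3$, then $t=1$ and the first term is $13/54$. The function $q(y)-q(3y)$ is convex between consecutive multiples of $1/3$, so its maximum is $2/9=12/54$.
- If $N\ge4$, then $q\le\frac14$, while the first term is at least
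$$\frac{N-1}{36N}\Big(9+\frac{12}N\Big)=\frac14+\frac{N-4}{12N^2}.$$

It follows that $H\ge(\rho-9)/72$ for $\rho\ge9$. For $A=3\sqrt d+x$ with $x$ bounded, Taylor expansion gives
$$\rho=9+\frac{6x-27/2+o(1)}{\sqrt d},\qquad y=d+\frac A2-\frac34+o(1).\tag{11}$$
Since $\rho$ increases with $A$, there is a constant $C_3$ such that $H$ exceeds the error term for all $A\ge3\sqrt d+C_3$, once $d$ is large.

*Lower bound.* Take $N=4$ and $t=1$, which is code (1). For fixed $C_4$ and large $d$, (11) and continuity give an $x\in[-C_4-2,-C_4]$ at which $4y$ is an odd integer. There $q(4y)=0$ and $q(2y)=\frac14$, so
$$H=\frac{\rho+3}{48}-\frac14=\frac{\rho-9}{48}.$$
For large $d$ we have $1\le\rho\le10$ and $L\le4/\sqrt d$. The error in Lemma 10 is thus $O(d^{-1/2})$, with a constant independent of $C_4$. By (11), a sufficiently large $C_4$ gives $I_1<I_0$. $\square$

### E. Proof of Theorem 6

As before, assume $L\le L_0$. Take a crossing code, and let $s$ attain its Chernoff information $J$. Exchanging the codewords if necessary, assume $s\ge\frac12$. Put
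$$D_s(\alpha,\beta)=s\alpha+(1-s)\beta-\alpha^s\beta^{1-s},\qquad D(x)=D_s(d+x,d).$$
The function $D_s$ is convex and homogeneous of degree one, and it vanishes on the diagonal. So adding a common nonnegative amount to both arguments cannot increase it. If $\ell=\ln(\alpha/\beta)\ge0$ and $v=s-\frac12$, convexity of $\sinh$ on $[0,\infty)$ gives
$$D_s(\alpha,\beta)-D_s(\beta,\alpha)=2\sqrt{\alpha\beta}\,\big(2v\sinh(\ell/2)-\sinh(\ell v)\big)\ge0.$$
These two facts show that $J\le\sum_iD(|\lambda_i-\mu_i|)$.

The vector $\boldsymbol\delta=\boldsymbol x_1-\boldsymbol x_2$ takes both signs, so $\delta_j\delta_{j+1}\le0$ for some $0\le j\le N-2$. Then $|\pi_0\delta_{j+1}+\pi_1\delta_j|\le A\max\{\pi_0,\pi_1\}$, and hence
$$|\lambda_{j+1}-\mu_{j+1}|\le b_{j+1}-pA.$$
The function $D$ is increasing and convex, with $D(0)=D'(0)=0$. Thus
$$J\le\sum_iD(b_i)-D(pA)\le J_0-D(pA),$$
where $J_0$ is the Chernoff information of on/off keying.

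On $[0,A]$ we have $D''\ge s(1-s)e^{-2L_0}/d$, and $s(1-s)$ is bounded below by (13). Since $A\ge dL$, we obtain $J_0-J\ge c\,dL^2$ with $c=c(\boldsymbol\pi)>0$. Lemma 9 gives $I>I_0$ for $d\ge\max\{1,C_*/c\}$. $\square$

## V. Conclusion

For a fixed Poisson channel with positive coefficients, the peak power that makes on/off keying exactly optimal is bounded independently of the blocklength. We determined it to within $o(1)$ in weak dark noise. In strong dark noise it is $3\sqrt d+O(1)$ without memory and eventually zero with memory. We have not determined the threshold at intermediate noise levels, nor the best values of $L_0$ and $d_0$.

## Appendix A: Some Lemmas

**Lemma 8.** *In the setting of Section IV-B, let $b(R)\ge B/2$, and let $U$ be the complement of $R$. The following hold uniformly as $L\to\infty$.*

*(a) If $0\le h\le L/2$ and $B/2\le x-h\le B$, then*
$$f_R(x)\le(1+o(1))\frac{BL}{x-h}F_R(x-h).$$

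*(b) With $C_0=24/p$, we have $I_0\le f_R(B)\exp\big(-(1-C_0/L)\,b(U)\big)$.*

*Proof.* Drop the subscript $R$. For $Y\sim\mathsf{Poisson}(m)$ we have $\mathbb E[Y\psi(Y)]=m\,\mathbb E\psi(Y+1)$, the identity underlying the Chen–Stein method [6]. It gives
$$M(x):=\mathbb E[Wg(x-W)]=\sum_{i\in R}(b_i+d)L_i\,f(x-L_i).\tag{12}$$

(a) Splitting according to whether $W\le x-h$ gives
$$f(x)\le F(x-h)+\frac{M(x)}{x-h},\qquad f(x-L_i)\le F(x-h)+e^{h-L_i}f(x).$$
The second inequality uses $e^r\le e^hg(r)$ for $r<h$. Put $\Lambda=(B+nd)L/(x-h)$, which lies in $[L,3L]$. By (4) and (12),
$$f(x)\le(1+\Lambda)F(x-h)+3Lp^{-1}e^{-L/2}f(x).$$
Rearranging and using $nd=o(B)$ proves (a).

(b) Let $x\le B$. Then $f(x)\ge\mathbb P(W=0)g(x)\ge e^{x-3B}$. Splitting at $W=3B$ gives
$$M(x)\le3Bf(x)+3Be^{x-3B}\le6Bf(x).$$
Since $L/2\le L_i\le L$, (12) also gives $M(x)\ge(BL/4)f(x-L)$. Using $f(r+h)\le e^hf(r)$ for $h\ge0$ and (4), we obtain for every output $i$
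$$f(x-L_i)\le p^{-1}f(x-L)\le\frac{C_0}Lf(x).$$
Apply this once for each count in $U$:
$$I_0=\mathbb E f(B-W_U)\le f(B)\,\mathbb E\,(C_0/L)^{\sum_{i\in U}Y_i}\le f(B)e^{-(1-C_0/L)b(U)}.\qquad\square$$

Next, consider any two finite products $P,Q$ of Poisson laws, with positive means $\alpha_j$ and $\beta_j$. Call the pair *$L$-bounded* if every $\ell_j=\ln(\alpha_j/\beta_j)$ satisfies $|\ell_j|\le L$. Every code gives such a pair. We have $\sum_{\boldsymbol y}P^zQ^{1-z}=e^{\Phi(z)}$, where
$$\Phi(z)=\sum_j\big(\alpha_j^z\beta_j^{1-z}-z\alpha_j-(1-z)\beta_j\big).$$
The Chernoff information is $J=-\min_{[0,1]}\Phi$. If $P\ne Q$, the minimizer $s$ is unique. Each nonzero summand is convex and is minimized at $\frac12+\omega(\ell_j)\in(0,1)$, where
$$\omega(\ell)=\frac1\ell\ln\frac{\sinh(\ell/2)}{\ell/2}=\frac\ell{24}+O(|\ell|^3).$$
Hence, for $L\le L_0$ and with constants depending only on $L_0$,
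$$s=\tfrac12+O(L),\qquad s(1-s)\ge c>0.\tag{13}$$

**Lemma 9.** *For each $L_0$ there is $C_*$ with the following property. Suppose that two $L$-bounded pairs, with $0<L\le L_0$, have values $(I,J)$ and $(I_0,J_0)$. If $J\le J_0-C_*L^2$, then $I>I_0$.*

*Proof.* Constants depend only on $L_0$. We first prove that every $L$-bounded pair with $P\ne Q$ satisfies
$$\Big|I-\int_J^\infty\frac{e^{-x}}{\sqrt{\pi x}}\,\mathrm dx\Big|\le C_1L^2\frac{e^{-J}}{\sqrt J}.\tag{14}$$

Put $m_j=\alpha_j^s\beta_j^{1-s}$, $\sigma^2=\sum m_j\ell_j^2$ and $\tau=\sum m_j\ell_j^3$, so that $|\tau|\le L\sigma^2$. Since $\Phi'(s)=0$,
$$\Phi(s+z)+J=\sum_jm_j(e^{\ell_jz}-1-\ell_jz).$$
The left side equals $J$ at $z=-s$ and at $z=1-s$. By (13), either identity shows that $J/\sigma^2$ lies between two positive constants. Averaging their third-order Taylor expansions gives
$$J=\sigma^2/8+O(L^2\sigma^2).\tag{15}$$

Apply Fourier inversion to $x\mapsto\min\{e^{(1-s)x},e^{-sx}\}$ at $x=\ln(P/Q)$, multiply by $P^sQ^{1-s}$, and sum over $\boldsymbol y$. This gives
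$$I=\frac{e^{-J}}{2\pi}\int_{\mathbb R}e^{\Psi(u)}\kappa(u)\,\mathrm du,\tag{16}$$
where
$$\Psi(u)=\Phi(s+\mathrm iu)+J,\qquad\kappa(u)=\frac1{(s+\mathrm iu)(1-s-\mathrm iu)}.$$
Let $G(u)=-\operatorname{Re}\Psi(u)=\sum m_j(1-\cos\ell_ju)$.

*Low frequencies.* For $|u|\le\pi/L$ we have $G(u)\ge\sigma^2u^2/5$. Also, $\Psi+\sigma^2u^2/2$ has modulus at most $L\sigma^2|u|^3/6$ and equals $-\mathrm i\tau u^3/6+O(L^2\sigma^2u^4)$. Hence
$$e^{\Psi(u)}=e^{-\sigma^2u^2/2}\Big(1-\frac{\mathrm i\tau u^3}6\Big)+O\big(L^2(\sigma^2u^4+\sigma^4u^6)e^{-\sigma^2u^2/5}\big).\tag{17}$$
By (13),
$$\operatorname{Re}\kappa=\frac{1+O(L^2)}{1/4+u^2},\qquad\operatorname{Im}\kappa=O\Big(\frac{L|u|}{(1+u^2)^2}\Big).$$
Therefore
$$\operatorname{Re}(e^\Psi\kappa)=\frac{e^{-\sigma^2u^2/2}}{1/4+u^2}+O\big(L^2(1+\sigma^4u^4)e^{-\sigma^2u^2/5}\big),$$
and the error term integrates to $O(L^2/\sigma)$.

*High frequencies.* We use the subadditivity of $\sqrt G$, as in Halász's method for concentration functions [7]. For an integer $r\ge1$, let $u_0$ minimize $G$ on $[r\pi/L,(r+1)\pi/L]$. We have $2G(u-u_0)=\sum m_j|e^{\mathrm i\ell_ju}-e^{\mathrm i\ell_ju_0}|^2$. So for $u$ in this interval, the triangle inequality gives
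$$\frac{\sigma^2(u-u_0)^2}5\le G(u-u_0)\le\big(\sqrt{G(u)}+\sqrt{G(u_0)}\big)^2\le4G(u).$$
The integral of $e^{-G}$ over the interval is therefore $O(1/\sigma)$. Since $|\kappa(u)|\le u^{-2}$, summing over $r$ shows that $|u|>\pi/L$ contributes $O(L^2/\sigma)$ to the integral in (16). The Gaussian main term has a tail of at most the same order.

By (15), replacing $\sigma^2/2$ by $4J$ in the main term costs another $O(L^2/\sigma)$. Finally,
$$\frac1{2\pi}\int_{\mathbb R}\frac{e^{-J-4Ju^2}}{1/4+u^2}\,\mathrm du=\int_J^\infty\frac{e^{-x}}{\sqrt{\pi x}}\,\mathrm dx,$$
because both sides have the same derivative in $J$ and vanish at infinity. This proves (14).

*Comparison.* Suppose that $J\le J_0-2h$ with $h>0$. Append to the first pair a coordinate with means $(\theta e^L,\theta)$. This cannot increase $I$, and $J$ grows continuously to infinity with $\theta$. So we may assume $J=J_0-h\ge h$.

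If $14C_1L^2\le1$, take $h=14C_1L^2$. Then (14) gives
$$I-I_0\ge\Big(\frac h{e\sqrt{2\pi}}-2C_1L^2\Big)\frac{e^{-J}}{\sqrt J}>0.$$

Otherwise $L$ is bounded below, so it suffices to take $h$ to be a large constant. Here a constant-factor bound of the type in [5] is enough. Let $Z=\sum\ell_j(Y_j-m_j)$, with independent $Y_j\sim\mathsf{Poisson}(m_j)$. A change of measure gives
$$I=e^{-J}\,\mathbb E\min\{e^{(1-s)Z},e^{-sZ}\}\ge e^{-J}\,\mathbb Ee^{-|Z|}.$$
For a sum of independent centered variables $X_k$ with total variance $\sigma^2$, the Berry–Esseen theorem bounds the Kolmogorov distance to the normal law by $\sum\mathbb E|X_k|^3/\sigma^3$. Splitting each $Y_j$ into arbitrarily many independent Poisson parts gives the bound $L_0/\sigma$ for $Z$.

For large $h$, the inequality $J\ge h$ forces $\sigma\ge5L_0$. The standard normal density exceeds $0.24$ on $[-1,1]$, so $\mathbb P(|Z|\le5L_0)\ge0.4L_0/\sigma$. Hence $I\ge ce^{-J}/\sqrt J$, with $c$ independent of $h$. By (14), $I_0\le(1+C_1L_0^2)e^{-J-h}/\sqrt J$, which is smaller once $h$ is large. $\square$

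## Appendix B: The Error Probability of Flip Codes

**Lemma 10.** *Let $K=1$ and fix $M\ge1$. Suppose that $1\le t\le\min\{M,N/2\}$ and $1\le\rho=AL\le M$. As $L\to0$,*
$$I_t-I_0=\frac{L^2e^{-J_0}}{2\sqrt{2\pi N\rho}}\big(H+O(L)\big),$$
*where $H$ is given by (10) and the implied constant depends only on $M$.*

*Proof.* Let $s,\sigma,\tau,\Psi,\kappa$ be the quantities of Appendix A for on/off keying. Then
$$s=\tfrac12+\tfrac L{24}+O(L^3),\qquad\sigma^2=N\rho\ge1,\qquad\tau=L\sigma^2.$$
The inversion leading to (16) is valid on any vertical line with real part in $(0,1)$. We use the same line for both codes:
$$I_t=\frac1{2\pi}\int_{\mathbb R}e^{\Phi_t(s+\mathrm iu)}\kappa(u)\,\mathrm du.$$

Put $\theta_t=(N-2t)A/L$. By (9), shifting $u$ by $2\pi/L$ multiplies the exponential by $e^{-2\pi\mathrm i\theta_t}$. Folding the integral onto one period gives
$$I_t=\frac1{2\pi}\int_{-\pi/L}^{\pi/L}e^{\Phi_t(s+\mathrm iu)}\big(\kappa(u)+S_t(u)\big)\,\mathrm du,$$
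where
$$S_t(u)=\sum_{r\ne0}e^{-2\pi\mathrm ir\theta_t}\kappa(u+2\pi r/L).$$
On this interval, $\kappa(u+2\pi r/L)=\frac{L^2}{4\pi^2r^2}\big(1+O(L(1+|u|))\big)$. The Fourier series $\sum_{r\ge1}r^{-2}\cos2\pi r\theta=\pi^2(\frac16-q(\theta))$ then yields
$$S_t(u)=\frac{L^2}2\Big(\frac16-q(\theta_t)\Big)+O\big(L^3(1+|u|)\big).\tag{18}$$
These formulas also hold for $t=0$.

Write $v=s-\frac12+\mathrm iu$, so that $\kappa=1/(\frac14-v^2)$. Let $m=\sqrt{d(d+A)}$. Then $A=2m\sinh(L/2)$ and $mL^2=\rho(1+O(L^2))$. We have $\Phi_t(s+\mathrm iu)=-J_0+\Psi+t\Delta$, where, for $|u|\le\pi/L$,
$$\Delta=2m\big(2v\sinh(L/2)-\sinh(Lv)\big)=\frac{\rho L}3v\Big(\frac14-v^2\Big)+O\big(L^3(1+|u|)^5\big).$$
Since $\operatorname{Re}v=O(L)$, the first expression shows that $\operatorname{Re}\Delta=O(1)$. The second shows that $\Delta=O(L(1+|u|)^3)$. Expanding $e^{t\Delta}$ to second order therefore gives
$$(e^{t\Delta}-1)\kappa=\frac{t\rho L}3\Big(\mathrm iu+\frac L{24}\Big)-\frac{t^2\rho^2L^2}{18}\Big(\frac{u^2}4+u^4\Big)+O\big(L^3(1+|u|)^9\big).\tag{19}$$

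Multiply (19) by (17) and integrate. Odd terms vanish. Because $\sigma\ge1$, all remainders, including the Gaussian tails beyond $\pi/L$, contribute $O(L^3/\sigma)$. The Gaussian second and fourth moments are $\sigma^{-2}$ and $3\sigma^{-4}$. Thus, in units of $e^{-J_0}/(\sqrt{2\pi}\,\sigma)$, the $\kappa$ terms contribute to $I_t-I_0$ the amount
$$\frac{t\rho L^2}3\Big(\frac1{24}+\frac1{2\sigma^2}\Big)-\frac{t^2\rho^2L^2}{18}\Big(\frac1{4\sigma^2}+\frac3{\sigma^4}\Big)+O(L^3).$$
With $\sigma^2=N\rho$, this equals
$$\frac{t(N-t)}{72N}\Big(\rho+\frac{12}N\Big)L^2+O(L^3).$$

By (17), (18) and $e^{t\Delta}=1+O(L(1+|u|)^3)$, the terms $S_t$ and $S_0$ contribute
$$\frac{L^2}2\big(q(\theta_0)-q(\theta_t)\big)+O(L^3)$$
in the same units. The two contributions sum to $L^2H/2+O(L^3)$. $\square$

## References

[1] N. Ahmadypour and A. Gohari, "Transmission of a bit over a discrete Poisson channel with memory," arXiv:2011.05931. Statement numbers refer to the arXiv text.

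[2] P.-N. Chen, H.-Y. Lin, and S. M. Moser, "Optimal ultrasmall block-codes for binary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[3] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Ann. Math. Statist.*, vol. 23, 1952.

[4] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[5] Z. Zhou and P. Li, "Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model," arXiv:1812.11269.

[6] L. H. Y. Chen, "Poisson approximation for dependent trials," *Ann. Probab.*, vol. 3, 1975.

[7] G. Halász, "Estimates for the concentration function of combinatorial number theory and probability," *Period. Math. Hungar.*, vol. 8, 1977.
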